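# Error bounds and solution sets of semialgebraic systems under smooth perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a closed semialgebraic multifunction between Euclidean spaces be perturbed by the $C^\infty$ mappings whose Taylor polynomial of degree $r$ vanishes at a given solution. We characterize when all perturbed multifunctions are pseudo metrically subregular, or Hölder metrically subregular, of some order. In either case one order then serves for all perturbations, and for rational data an algorithm decides the property. Stability of the solution set behaves differently. For one polynomial equation of degree at most $r$ in seven or more variables, with $r$ part of the input, no algorithm decides whether these perturbations preserve the topological type of the solution set. More generally, V-sufficiency and $C^0$-sufficiency of $r$-jets are undecidable in every class between the polynomials and the $C^{r+2}$ functions. The threshold $r+2$ is sharp.

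**Keywords** Pseudo/Hölder metric subregularity · Limit critical set · Sufficiency of jets · Semialgebraic multifunction · Decidability

**Mathematics Subject Classification** 49J53 · 90C31 · 58K40 · 14P10 · 03D35

## 1 Introduction

The data of a constraint system are often known only through a Taylor polynomial. Two questions then arise: does an error bound hold whatever the neglected terms are, and is the shape of the solution set independent of them?

Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph and let $0\in F(0)$. The reference point will always be $(0,0)$. For $p\ge1$, $F$ is *pseudo metrically subregular of order $p$* (cf. [12,26]) if, for some $\tau>0$,
$$\tau\|x\|^{p-1}d(x,F^{-1}(0))\le d(0,F(x))\quad\text{for all }x\text{ near }0.\tag{1.1}$$
It is *Hölder metrically subregular of order $p$* if, for some $\tau>0$,
$$\tau\, d(x,F^{-1}(0))^p\le d(0,F(x))\quad\text{for all }x\text{ near }0.\tag{1.2}$$

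Building on work of Gfrerer [11,12], Zhang and Zhu [26] considered the $C^1$ perturbations $f$ with $f(0)=0$ and $\nabla f(x)=o(\|x\|^{p-1})$, called $C^{1,p}$ perturbations. They proved that (1.1) survives all of them exactly when the limit critical set $CrF(0,0,p)$ does not contain $(0,0)$. They also asked about a corresponding criterion for (1.2).

For a scalar equation $G(x)=0$, their condition reads
$$|G(x)|+\|x\|\,\|\nabla G(x)\|\ge c\|x\|^p\quad\text{near }0,\text{ for some }c>0.\tag{1.3}$$
This is Kuo's condition from singularity theory (see [19] and [5, Proposition 2.21]), which governs the second question. So for perturbations of low smoothness the two questions have the same answer. The neglected terms of a model are usually much smoother, however, and then (1.3) is no longer necessary.

**Example 1.1** Let $G(x,t)=x^3-3xt^5$ on $\mathbb R^2$. On the curve $x=t^{5/2}$ the left side of (1.3) is $O(t^{15/2})$. Hence some $C^{1,6}$ perturbation of $G$ is not pseudo metrically subregular of order 6. Nevertheless, $G+f$ has this property for every $C^8$ function $f$ whose Taylor polynomial of degree 6 vanishes (Lemma 4.2 below).

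Fix an integer $r\ge1$. For $k\in\{r,r+1,\dots,\infty,\omega\}$, let $\mathcal E_r^k$ be the set of germs at $0$ of $C^k$ mappings $\mathbb R^n\to\mathbb R^m$ whose derivatives of orders $0,\dots,r$ vanish at $0$. Here $C^\omega$ means real analytic. Let $\mathcal P_r$ be the set of polynomial mappings in $\mathcal E_r^\omega$. All homeomorphism germs are required to fix the origin.

**Definition 1.1**

(i) Pseudo (Hölder) metric subregularity of $F$ is *$r$-stable* if, for each $f\in\mathcal E_r^\infty$, the multifunction $F+f$ is pseudo (Hölder) metrically subregular of some order, which may depend on $f$.

(ii) Two function germs are *equivalent* if one is the composition of the other with a homeomorphism germ of $\mathbb R^n$. Let $G$ be a real polynomial of degree at most $r$ with $G(0)=0$, and let $\mathcal C\subset\mathcal E_r^r$. Then $G$ is *$C^0$-sufficient in $\mathcal C$* if $G+f$ is equivalent to $G$ for all $f\in\mathcal C$. It is *V-sufficient in $\mathcal C$* if the germs of $(G+f)^{-1}(0)$ and $G^{-1}(0)$ are homeomorphic for all $f\in\mathcal C$.

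Sufficiency was introduced by Thom. By the theorems of Kuiper [17], Kuo [18,19] and Bochnak and Łojasiewicz [8], both kinds of sufficiency in $\mathcal E_r^r$ are equivalent to (1.3) with $p=r$. In $\mathcal E_r^{r+1}$ both are equivalent to $\|\nabla G(x)\|\ge c\|x\|^{r-\delta}$ near $0$ for some $c,\delta>0$, that is, to $\|x\|^{-r}\|\nabla G(x)\|\to\infty$. These conditions can be decided by quantifier elimination. Examples of Koike and Kucharz [15,16] show that smoother classes behave differently, and we know of no criterion in $\mathcal E_r^{r+2}$, $\mathcal E_r^\infty$ or $\mathcal E_r^\omega$. In optimization, topological stability of feasible sets was linked to the Mangasarian–Fromovitz condition in [13].

We obtain two main results.

* For closed semialgebraic $F$, both properties in Definition 1.1(i) are characterized by a condition on finitely many Taylor coefficients of the perturbation. The order can be chosen independently of $f$, and for rational data both properties are decidable (Theorems 3.1–3.3).
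* In seven or more variables, with $r$ part of the input, both properties in Definition 1.1(ii) are undecidable whenever $\mathcal P_r\subset\mathcal C\subset\mathcal E_r^{r+2}$. This remains true among polynomials whose pseudo metric subregularity of order $r$ survives every perturbation in $\mathcal C$ (Theorem 4.1 and Corollary 4.1).

Thus the Kuiper–Kuo criteria have no effective counterpart beyond $C^{r+1}$. The first result differs from finite determinacy theorems such as [7]. Those concern one germ at a time, whereas here $r$ is prescribed and the bound must be uniform over an infinite-dimensional family of germs.

Section 2 collects the results that we quote. Section 3 treats error bounds, and Section 4 treats solution sets. Section 5 records what remains open.

## 2 Notations and preliminaries

All norms are Euclidean, and $B(x,\delta)$ is an open ball. We write $j^kf(x)=(x,f(x),\dots,\nabla^kf(x))$, and $J^k$ for the Euclidean space of these $k$-jets.

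The regular and limiting normal cones are denoted by $\hat N$ and $N$. If $f$ is $C^1$, then
$$(u,-v)\in\hat N(\operatorname{gph}(F+f),(x,y))\iff(u-\nabla f(x)^Tv,-v)\in\hat N(\operatorname{gph}F,(x,y-f(x))),\tag{2.1}$$
and likewise for $N$. By Mordukhovich's criterion, a closed multifunction fails to be metrically regular at a point of its graph exactly when the graph has a limiting normal $(0,-v)\ne0$ there. See [21] for both facts.

The relation $(0,0)\in CrF(0,0,p)$ means that there are nonzero $x_\nu\to0$, unit vectors $v_\nu$ and normals $(u_\nu,-v_\nu)\in\hat N(\operatorname{gph}F,(x_\nu,y_\nu))$ such that
$$y_\nu=o(\|x_\nu\|^p),\qquad u_\nu=o(\|x_\nu\|^{p-1}).\tag{2.2}$$

**Lemma 2.1** ([26, Theorem 3.2]) *If $F$ is closed and $(0,0)\notin CrF(0,0,p)$, then $F+f$ is pseudo metrically subregular of order $p$ for every $C^{1,p}$ perturbation $f$.*

We use the standard facts of semialgebraic geometry [3,6]: effective quantifier elimination and triangulation, curve selection, Whitney stratification and the Łojasiewicz inequality. We also use the finiteness theorem, by which a closed semialgebraic set is a finite union of *basic* sets $\{P_1\ge0,\dots,P_L\ge0\}$.

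For a real closed field $R$, a nonzero series in $R[[t]]$ is called positive if its first nonzero coefficient is positive.

**Lemma 2.2** (formal curve selection [1, Sect. VII.4]) *Let $R$ be real closed, let $\beta$ be a ring homomorphism from $R[[x_1,\dots,x_n]]$ to an ordered integral domain, and let $g_1,\dots,g_L\in R[[x]]$. Then there is $\gamma\in(tR[[t]])^n$ such that $g_l(\gamma)$ and $\beta(g_l)$ have the same sign ($+$, $-$ or $0$) for every $l$.*

**Lemma 2.3** *Let $E$ be a finite system of polynomial equations, with coefficients in $\mathbb R[s]$, in finitely many unknown functions of one variable $s$ and their derivatives.*

(i) ([10, Theorem 2.10]) *If $E$ has a real power series solution modulo every power of $s$, then it has a solution in $\mathbb R[[s]]$.*

(ii) ([10, Theorem 3.1]) *For coefficients in $\mathbb Q[s]$, an algorithm decides whether $E$ has a solution in $\mathbb R[[s]]$.*

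(iii) ([2]) *If $E$ contains no derivatives and has a solution in $\mathbb R[[s]]$, then it has a convergent solution.*

Real algebraic coefficients are also allowed in (ii), because they can be specified by equations in additional constant unknowns.

**Lemma 2.4**

(i) (Novikov [25, Sect. 10]; see also [9,22]) *There is a computable sequence of finite presentations of groups $\Gamma_i$ with $H_1(\Gamma_i;\mathbb Z)=H_2(\Gamma_i;\mathbb Z)=0$ such that $I=\{i:\Gamma_i\text{ is trivial}\}$ is not recursive.*

(ii) (Smale; see [20, Sect. 9]) *A compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a disc.*

(iii) (Kervaire [14]) *For $n\ge6$, each $\Gamma_i$ is the fundamental group of a smooth homology $(n-1)$-sphere embedded in $\mathbb R^n$.*

For (iii), Theorems 1 and 3 of [14] give such a homology sphere that bounds a contractible manifold $V$. By (ii), $V\times[0,1]$ is a disc after its corners are rounded. Hence $\partial V$ embeds in $S^n$, and so in $\mathbb R^n$.

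## 3 The stability of pseudo and Hölder metric subregularity under smooth perturbations

In this section $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed semialgebraic graph and $0\in F(0)$.

We begin with an alternative for an arbitrary closed semialgebraic set $\Sigma\subset J^k$. For integers $q\ge r$, consider the following conditions.

$(A_q)$ Every $f\in\mathcal P_r$ of degree at most $q+k$ satisfies
$$\liminf_{x\to0,\ x\ne0}\|x\|^{-q}\,d(j^kf(x),\Sigma)>0.\tag{3.1}$$

$(B)$ There is $f\in\mathcal E_r^\infty$ for which (3.1) fails for every $q$.

Replacing $f\in\mathcal E_r^{q+k}$ by its Taylor polynomial of degree $q+k$ changes $j^kf(x)$ by $o(\|x\|^q)$. So $(A_q)$ implies (3.1) for all $f\in\mathcal E_r^{q+k}$, and it excludes $(B)$.

**Lemma 3.1** *Either $(A_q)$ holds for some $q$, or $(B)$ holds. If $\Sigma$ is described by polynomials with rational coefficients, an algorithm determines which case occurs and finds $q$ in the first case.*

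The difficulty is that the arcs along which $(A_q)$ fails may become more and more singular as $q$ grows. We obtain a single arc by an ultraproduct argument in the manner of [4].

*Proof* **Step 1: a countable list of differential systems.** Write $\Sigma$ as a finite union of basic sets. A *type* $\theta$ consists of one of these sets $\{P_1\ge0,\dots,P_L\ge0\}$, an index $i\le n$, a sign $\varepsilon=\pm1$ and an integer $e\ge1$. Put $M=r+k+1$ and $x'=(x_j)_{j\ne i}$. We look for formal series of the form
$$f(x)=\sum_\alpha x_i^{\max\{0,\,r+1-|\alpha|\}}c_\alpha(\varepsilon x_i)\,x'^\alpha,\qquad\gamma_i=\varepsilon t^e,\qquad\gamma_j=t\,b_j(t)\quad(j\ne i),\tag{3.2}$$
where all entries of $\alpha$ are less than $eM$, such that
$$P_l\big(j^kf(\gamma(t))\big)=u_l(t)^2+t\,v_l(t)^2\qquad(l=1,\dots,L).\tag{3.3}$$
Put $s=t^e$ and expand $b_j,u_l,v_l$ and (3.3) in the basis $1,t,\dots,t^{e-1}$ over the power series in $s$. This gives a system $E_\theta$ as in Lemma 2.3. The only derivatives in it are those of the $c_\alpha$.

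Suppose $E_\theta$ has a solution in $\mathbb R[[s]]$. By Borel's theorem, realize $f$ and $\gamma$ by smooth mappings, keeping $\gamma_i=\varepsilon t^e$. Then $f\in\mathcal E_r^\infty$, and the negative part of each $P_l(j^kf(\gamma(t)))$ vanishes to infinite order as $t\downarrow0$. By the Łojasiewicz inequality, so does $d(j^kf(\gamma(t)),\Sigma)$. Since $\|\gamma(t)\|\ge t^e$, condition $(B)$ holds.

It remains to show that some $E_\theta$ is solvable if every $(A_q)$ fails.

**Step 2: one arc over a larger field.** For each $q\ge r$, curve selection gives $f_q\in\mathcal P_r$, a nonzero analytic arc $\gamma^q$ with $\gamma^q(0)=0$, and an analytic arc $\sigma^q$ in one of the basic sets, such that
$$\|j^kf_q(\gamma^q(t))-\sigma^q(t)\|\le\|\gamma^q(t)\|^q\quad\text{for small }t\ge0.\tag{3.4}$$
Fix a free ultrafilter $\mathcal U$ on the indices $q$. For $\mathcal U$-almost all $q$ the basic set is the same, say $\{P_1\ge0,\dots,P_L\ge0\}$.

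Let $R$, $\mathcal A$ and $\mathcal B$ be the ultrapowers of $\mathbb R$, $\mathbb R[[x]]$ and $\mathbb R[[t]]$. Then $R$ is real closed and $\mathcal B$ is an ordered domain. Let $e_q\ge1$ be the least order of a component of $\gamma^q$, and put
$$\mathfrak q=\{(a_q)\in\mathcal B:\ \lim\nolimits_{\mathcal U}\operatorname{ord}(a_q)/e_q=\infty\}.$$
This is a prime ideal, because orders add under multiplication. It is convex, because $0\le a\le a'$ implies $\operatorname{ord}a\ge\operatorname{ord}a'$. So $\mathcal B/\mathfrak q$ is an ordered domain.

Taking the class of each coefficient defines a surjective homomorphism $\pi:\mathcal A\to R[[x]]$, which commutes with partial derivatives. If $(g_q)\in\ker\pi$, then $\operatorname{ord}g_q\to\infty$ along $\mathcal U$, so $(g_q(\gamma^q))\in\mathfrak q$. Substitution of the arcs therefore induces a homomorphism
$$\beta:R[[x]]\to\mathcal B/\mathfrak q.$$

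Let $f=\pi((f_q))$, a series with no terms of degree at most $r$. By (3.4), the difference $P_l(j^kf_q(\gamma^q))-P_l(\sigma^q)$ has order at least $qe_q$. Hence $\beta(P_l(j^kf))\ge0$. Moreover $\beta(\sum x_j^2)>0$, since $\|\gamma^q\|^2$ has order $2e_q$. Lemma 2.2 now gives a nonzero $\gamma\in(tR[[t]])^n$ with
$$P_l(j^kf(\gamma))\ge0\qquad(l=1,\dots,L).\tag{3.5}$$

**Step 3: reduction to (3.2).** Choose $i$ with $\gamma_i\ne0$. After an order-preserving change of parameter, $\gamma_i=\varepsilon t^e$. Through $x_i\mapsto\gamma_i$, the ring $R[[t]]$ is a free $R[[x_i]]$-module of rank $e$.

For $j\ne i$, let $W_j\in R[[x_i]][x_j]$ be the characteristic polynomial of multiplication by $\gamma_j$. Then $W_j(\gamma)=0$. Also $W_j(0,x_j)=x_j^e$, because $\gamma_j$ is nilpotent modulo $t^e$.

Apply Weierstrass division by the $W_j^M$ successively, and replace $f$ by the remainder. This changes neither its terms of degree at most $r$ nor $j^kf(\gamma)$. The new $f$ has the form (3.2). A nonnegative element of $R[[t]]$ is a square or $t$ times a square, so (3.5) gives (3.3).

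Thus some $E_\theta$ has a solution in $R[[s]]$. Solvability modulo a fixed power of $s$ is expressed by finitely many polynomial equations over $\mathbb R$ in finitely many coefficients, so it passes from $R$ to $\mathbb R$. By Lemma 2.3(i), $E_\theta$ has a solution in $\mathbb R[[s]]$.

**Step 4: the algorithm.** A decomposition of $\Sigma$ into basic sets with real algebraic coefficients can be found by enumeration and quantifier elimination. Each $(A_q)$ is a first-order sentence about the real field, hence decidable. Solvability of each $E_\theta$ is decidable by Lemma 2.3(ii). Run through the two lists alternately. By Steps 1–3, exactly one of them yields a positive answer. □

We apply the lemma to two sets of jets. Let $\Sigma_1^0\subset J^1$ consist of the triples $(x,y,A)$ such that $(x,-y)\in\operatorname{gph}F$ and
$$(-A^Tv,-v)\in\hat N(\operatorname{gph}F,(x,-y))\quad\text{for some unit vector }v.\tag{3.6}$$
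Its closure $\Sigma_1$ is described by (3.6) with $N$ in place of $\hat N$. Indeed, if regular normals $(u_\nu,-v_\nu)$ with $\|v_\nu\|=1$ tend to $(-A^Tv,-v)$, then the matrices $A_\nu=A-v_\nu(u_\nu+A^Tv_\nu)^T$ tend to $A$ and satisfy $-A_\nu^Tv_\nu=u_\nu$. The other inclusion is immediate. Consequently, for $f\in C^1$,
$$j^1f(x)\in\Sigma_1\iff0\in(F+f)(x)\text{ and }F+f\text{ is not metrically regular at }(x,0).\tag{3.7}$$

Next, call a multifunction $\Phi$ *blocked at $x$* in the unit direction $v$ if $0\in\Phi(x)$ and, for some $\delta\in(0,1)$,
$$\Phi(B(x,\delta))\cap\{w\in B(0,\delta):\langle v,w\rangle>(1-\delta)\|w\|\}=\emptyset.\tag{3.8}$$
Let $\Sigma_2^0\subset J^2$ consist of the jets $j^2Q(x)$, where $Q$ is a polynomial mapping of degree at most two and $F+Q$ is blocked at $x$. Let $\Sigma_2$ be its closure. Both $\Sigma_1$ and $\Sigma_2$ have first-order definitions in terms of $F$, so they are semialgebraic.

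Suppose $F+g$ is blocked at $x$ in the direction $v$, and
$$\tilde g(x+h)=g(x+h)-\eta\|h\|^2v+o(\|h\|^2)\quad\text{with }\eta>0.\tag{3.9}$$
Then $F+\tilde g$ is also blocked at $x$ in the direction $v$. The reason is that, for small $h\ne0$, the vector $(g-\tilde g)(x+h)$ is small and lies in the open convex cone occurring in (3.8). Taking $\tilde g$ quadratic and letting $\eta\downarrow0$, we obtain
$$g\in C^2\text{ and }F+g\text{ blocked at }x\ \Longrightarrow\ j^2g(x)\in\Sigma_2.\tag{3.10}$$

The next proof patches perturbations on disjoint balls, as in [8,11,26].

**Lemma 3.2** *If $(B)$ holds for $\Sigma_1$, then pseudo metric subregularity of $F$ is not $r$-stable. If $(B)$ holds for $\Sigma_2$, then Hölder metric subregularity of $F$ is not $r$-stable.*

*Proof* Let $f$ be given by $(B)$ for $\Sigma_k$. The set $\Sigma_k^0$ is dense in $\Sigma_k$, and $j^kf$ is locally Lipschitz. So we can choose points $x_\nu$ with $0<\|x_{\nu+1}\|<\|x_\nu\|/4$, and jets $\sigma_\nu\in\Sigma_k^0$ based at $x_\nu$, such that
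$$\|\sigma_\nu-j^kf(x_\nu)\|\le\eta_\nu:=\|x_\nu\|^\nu\le\tfrac13.$$
Let $Q_\nu$ be the polynomial mapping of degree at most $k$ with $j^k(f+Q_\nu)(x_\nu)=\sigma_\nu$.

Let $k=1$. By (2.1), the graph of $F+f+Q_\nu$ has a regular normal $(0,-v_\nu)$ at $(x_\nu,0)$ with $\|v_\nu\|=1$. Choose $0<\delta_\nu<\|x_\nu\|/4$ so that
$$-\langle v_\nu,w\rangle\le\eta_\nu(\|x-x_\nu\|+\|w\|)$$
for all $(x,w)$ in this graph with $\|x-x_\nu\|\le\delta_\nu$ and $\|w\|\le\delta_\nu$. The value $w=-3\eta_\nu\delta_\nu v_\nu$ violates this inequality. Put
$$\widetilde Q_\nu=Q_\nu+3\eta_\nu\delta_\nu v_\nu,\qquad\mu_\nu=3\eta_\nu\delta_\nu.$$

Let $k=2$. By (3.9), for a suitable unit vector $v_\nu$, the multifunction $F+f+Q_\nu-\eta_\nu\|\cdot-x_\nu\|^2v_\nu$ is blocked at $x_\nu$ in the direction $v_\nu$. Take $\delta_\nu<\|x_\nu\|/4$ for which (3.8) holds, and put
$$\widetilde Q_\nu=Q_\nu-\eta_\nu\|\cdot-x_\nu\|^2v_\nu-\delta_\nu^{\nu+1}v_\nu,\qquad\mu_\nu=\delta_\nu^{\nu+1}.$$

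In both cases $F+f+\widetilde Q_\nu$ has no zero in $B(x_\nu,\delta_\nu)$, and its residual at $x_\nu$ is at most $\mu_\nu$. The Taylor coefficients of $\widetilde Q_\nu$ at $x_\nu$ are $O(\eta_\nu)$.

Take a smooth function $\chi$ supported in $B(0,1/2)$ and equal to $1$ on $B(0,1/4)$, and set
$$\tilde f(x)=f(x)+\sum_\nu\chi\Big(\frac{x-x_\nu}{\|x_\nu\|}\Big)\widetilde Q_\nu(x).$$
The summands have disjoint supports, and their derivatives of order $j$ are $O(\|x_\nu\|^{\nu-j})$. Hence the sum is smooth and flat at $0$, and $\tilde f\in\mathcal E_r^\infty$. Finally,
$$d(x_\nu,(F+\tilde f)^{-1}(0))\ge\delta_\nu,\qquad d(0,(F+\tilde f)(x_\nu))\le\mu_\nu.$$
For every $p$, this rules out (1.1) when $k=1$ and (1.2) when $k=2$. □

**Theorem 3.1** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed semialgebraic graph, let $0\in F(0)$ and let $r\ge1$. The following statements are equivalent:*

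(i) *Pseudo metric subregularity of $F$ is $r$-stable.*

(ii) *There is an integer $p\ge r$ such that $(0,0)\notin Cr(F+f)(0,0,p)$ for every $f\in\mathcal P_r$ of degree at most $p$.*

(iii) *There is an integer $p\ge r$ such that $F+f$ is pseudo metrically subregular of order $p$ for every $f\in\mathcal E_r^p$.*

(iv) *For every $f\in\mathcal E_r^\omega$, the multifunction $F+f$ is metrically regular at $(x,0)$ for all nonzero $x\in(F+f)^{-1}(0)$ close enough to $0$.*

*Proof* Let $(A)$ be the statement that $(A_q)$ holds for $\Sigma_1$ and some $q$. Lemmas 3.1 and 3.2 give (i)$\Rightarrow(A)$.

Assume $(A_q)$ and put $p=q+1$. Suppose (ii) fails for some $f$, and take sequences as in (2.2) for $F+f$. By (2.1),
$$(x_\nu,\ f(x_\nu)-y_\nu,\ \nabla f(x_\nu)-v_\nu u_\nu^T)\in\Sigma_1^0.$$
Thus $d(j^1f(x_\nu),\Sigma_1)=o(\|x_\nu\|^q)$, a contradiction. So $(A)\Rightarrow$(ii).

A germ in $\mathcal E_r^p$ differs from its Taylor polynomial of degree $p$ by a $C^{1,p}$ perturbation. Lemma 2.1 therefore gives (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(i) is trivial, and $(A)\Rightarrow$(iv) follows from (3.1) and (3.7).

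Finally, suppose $(A)$ fails. By the proof of Lemma 3.1, some $E_\theta$ has a solution in $\mathbb R[[s]]$. Replace the derivatives $c_\alpha'$ in $E_\theta$ by independent unknowns and apply Lemma 2.3(iii). We obtain $f\in\mathcal E_r^\omega$, an analytic arc $\gamma$ with $\gamma(0)=0$ and $\gamma_i=\varepsilon t^e$, and matrices $A(t)$ such that
$$(\gamma(t),f(\gamma(t)),A(t))\in\Sigma_1\quad\text{for small }t>0.$$
The matrices $A(t)$ and $\nabla f(\gamma(t))$ agree except possibly in column $i$.

Take a semialgebraic Whitney stratification of $\operatorname{gph}F$. Regular normals are orthogonal to the stratum through their base point, and by Whitney's condition (a) so are limiting normals. For small $t>0$ the analytic arc $(\gamma,-f(\gamma))$ stays in one stratum.

Let $v$ be a unit vector for which $(-A(t)^Tv,-v)$ is a limiting normal at the point with parameter $t$. Orthogonality to the arc gives
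$$v^T\big(A(t)-\nabla f(\gamma(t))\big)\gamma'(t)=0.$$
Only column $i$ contributes, and $\gamma_i'(t)\ne0$. Hence $A(t)^Tv=\nabla f(\gamma(t))^Tv$, and so $j^1f(\gamma(t))\in\Sigma_1$. By (3.7), statement (iv) fails. □

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the following statements are equivalent:*

(i) *Hölder metric subregularity of $F$ is $r$-stable.*

(ii) *Condition $(A_q)$ holds for $\Sigma_2$ and some $q\ge r$.*

(iii) *There is an integer $q\ge r$ such that, for each $f\in\mathcal E_r^{q+2}$, some $\tau>0$ satisfies*
$$\tau\|x\|^q\,d(x,(F+f)^{-1}(0))^2\le d(0,(F+f)(x))\quad\text{for all }x\text{ near }0.$$

*In that case all these $F+f$ are Hölder metrically subregular of order $q+2$.*

*Proof* Lemmas 3.1 and 3.2 give (i)$\Rightarrow$(ii). Since $d(x,(F+f)^{-1}(0))\le\|x\|$, statement (iii) implies both (i) and the last assertion.

Assume (ii), and let $f\in\mathcal E_r^{q+2}$ and $\Phi=F+f$. It suffices to consider $x_0$ near $0$ with $0<\mu:=d(0,\Phi(x_0))<\infty$. Put $\rho=\frac12d(x_0,\Phi^{-1}(0))$, so that $0<\rho\le\|x_0\|/2\le1$. The lower semicontinuous function
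$$x\mapsto d(0,\Phi(x))+2\mu\rho^{-2}\|x-x_0\|^2$$
attains its minimum over the closed ball of radius $\rho$ about $x_0$ at some point $x_1$. The minimum is at most $\mu$, so $x_1$ is interior.

Let $w_1$ be an element of least norm in $\Phi(x_1)$. Then $0<\|w_1\|\le\mu$. Define
$$v=-\frac{w_1}{\|w_1\|},\qquad\psi(x)=\|w_1\|-2\mu\rho^{-2}\big(\|x-x_0\|^2-\|x_1-x_0\|^2\big),\qquad g=f+\psi v.$$
Then $0\in(F+g)(x_1)$. By minimality, $d(0,\Phi(x))\ge\psi(x)$ near $x_1$. So $(F+g)(x)$ misses the ball $B(\psi(x)v,\psi(x))$, which contains $B(\frac12\|w_1\|v,\frac12\|w_1\|)$ for $x$ near $x_1$. Thus $F+g$ is blocked at $x_1$.

By (3.1) and (3.10), with constants $c,C>0$ independent of $x_0$,
$$c\|x_1\|^q\le d(j^2f(x_1),\Sigma_2)\le\|j^2f(x_1)-j^2g(x_1)\|\le C\mu\rho^{-2}.$$
Since $\|x_1\|\ge\|x_0\|/2$, this proves (iii). □

**Theorem 3.3** *There is an algorithm which, given $r\ge1$ and a closed semialgebraic multifunction $F$ with $0\in F(0)$ described by polynomials over $\mathbb Q$, decides whether pseudo (respectively Hölder) metric subregularity of $F$ is $r$-stable. If it is, the algorithm finds an order valid for all $f\in\mathcal E_r^\infty$.*

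*Proof* Compute $\Sigma_1$ and $\Sigma_2$ by quantifier elimination and apply Lemma 3.1. By the two preceding proofs, stability is equivalent to the first alternative of that lemma. The orders $q+1$ and $q+2$, respectively, are then valid. □

**Remark 3.1** For a scalar polynomial $G$, being blocked means having a local extremum with value zero. So $j^2f(x)\in\Sigma_2$ exactly when $G+f$ and its gradient vanish at $x$ and its Hessian there is semidefinite. For $G=x_1x_2$ on $\mathbb R^3$ and $r\ge2$, Hölder metric subregularity is therefore $r$-stable. Pseudo metric subregularity is not, because Theorem 3.1(iv) fails for $f=0$.

## 4 The stability of the solution set is undecidable

In this section all functions are scalar, and $z=(x,t)\in\mathbb R^n\times\mathbb R$. A germ is *topologically linear* if it is equivalent to the coordinate $x_1$. A polynomial $H$ is *of type $(a,w)$* if
$$H(\lambda^ax,\lambda t)=\lambda^wH(x,t)\quad\text{for all }\lambda>0.$$
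For $a\ge1$ put $\rho_a(z)=(\|x\|^2+|t|^{2a})^{1/(2a)}$. Near the origin, $\|z\|\le2\rho_a(z)$.

The equivalence in the next lemma is the standard weighted form of Kuo's argument (cf. [18,24]).

**Lemma 4.1** *Let $H$ be of type $(a,w)$ with $w>a\ge1$. Assume that $|H|+\|\nabla_xH\|>0$ away from the origin and that $H(\cdot,t)$ has odd degree for each $t$. Write $\rho=\rho_a$, and let $g$ be a $C^2$ germ with*
$$|g|+\rho^a\|\nabla_xg\|+\rho|\partial_tg|=o(\rho^w).\tag{4.1}$$
*Then $H+g$ is equivalent to $H$ and is pseudo metrically subregular of order $w-a+1$.*

*Proof* By Euler's identity, $H$ vanishes at its critical points, so it has none except possibly $0$. Put $H_\lambda=H+\lambda g$ for $0\le\lambda\le1$. Homogeneity and (4.1) give
$$D_\lambda:=\rho^{2a}\|\nabla_xH_\lambda\|^2+\rho^2|\partial_tH_\lambda|^2\ge c\rho^{2w}$$
near $0$. The time-dependent vector field
$$V_\lambda=-gD_\lambda^{-1}\big(\rho^{2a}\nabla_xH_\lambda,\ \rho^2\partial_tH_\lambda\big)$$
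is $C^1$ away from $0$. It satisfies $\langle\nabla H_\lambda,V_\lambda\rangle=-g$ and $|\langle\nabla\rho,V_\lambda\rangle|\le C\rho$.

Hence $\rho$ changes by a bounded factor along trajectories. Near $0$ the flow exists for $0\le\lambda\le1$ in both directions and extends to a homeomorphism germ fixing $0$. As $H_\lambda$ is constant along trajectories, $H+g$ is equivalent to $H$.

For the error bound, take any nonzero sequence $z_\nu=(\rho_\nu^a\xi_\nu,\rho_\nu\tau_\nu)\to0$, where $\rho_\nu=\rho(z_\nu)$. After passing to a subsequence, $(\xi_\nu,\tau_\nu)\to(\xi,\tau)\ne0$. By (4.1), the functions
$$u_\nu(\zeta)=\rho_\nu^{-w}(H+g)(\rho_\nu^a\zeta,\rho_\nu\tau_\nu)$$
converge to $H(\cdot,\tau)$ in $C^1$ on bounded sets.

We claim that $d(\xi_\nu,u_\nu^{-1}(0))\le C|u_\nu(\xi_\nu)|$ for large $\nu$. If $H(\xi,\tau)=0$, this follows from $\nabla_xH(\xi,\tau)\ne0$. Otherwise $|u_\nu(\xi_\nu)|$ stays away from zero, while $u_\nu$ has a zero in a fixed ball because $H(\cdot,\tau)$ takes both signs.

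Since the sequence was arbitrary, scaling back gives
$$d(z,(H+g)^{-1}(0))\le C\rho(z)^{a-w}|(H+g)(z)|$$
near $0$. Now use $\rho(z)\ge\|z\|/2$. □

With a half-integer weight, no monomial of a perturbation can have the same weight as $G$. The idea of exploiting such a gap comes from the examples in [15,16].

**Lemma 4.2** *Let $l\ge2$ be an integer, let $d\ge3$ be odd, and put*
$$a=l+\tfrac12,\qquad r=a(d-1)+1.$$
*Let $G$ be of type $(a,ad)$, with $|G|+\|\nabla_xG\|>0$ away from the origin, and put $P=G(\cdot,0)$. For $f\in\mathcal E_r^{r+l}$, let $c_j$ be the Taylor coefficient of $t^j$ in $f$. Then $G+f$ is pseudo metrically subregular of order $r$. Moreover:*

(i) *if $c_j=0$ for all $r<j<r+l$, then $G+f$ is equivalent to $G$;*

(ii) *otherwise $G+f$ is equivalent to $P(x)+c_jt^j$, where $j$ is the least index with $c_j\ne0$.*

*Proof* The polynomial $P$ is a form of degree $d$ with no nonzero critical point, and it is the leading form of every $G(\cdot,t)$. Note that $ad=a+r-1=r+l-\frac12$.

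Write $f$ as a sum of monomials of degrees $r+1,\dots,r+l-1$ and a remainder $\varphi$ with
$$\varphi=O(\|z\|^{r+l}),\qquad\nabla\varphi=O(\|z\|^{r+l-1}).$$
For a type $(a',w)$ with $a'\ge1$ and $w<r+l$, the remainder satisfies (4.1). A monomial $x^\alpha t^\kappa$ satisfies (4.1) if its weight $a'|\alpha|+\kappa$ exceeds $w$.

In case (i), every monomial of $f$ contains a factor $x_i$, so its weight is at least $a+r>ad$. Lemma 4.1 applies with $H=G$ and gives the order $ad-a+1=r$.

In case (ii), put $a'=j/d$, so that $1<a'<a$. Then $H=P+c_jt^j$ is of type $(a',j)$ and satisfies the hypotheses of Lemma 4.1. The monomials of $G+f-H$ are of three kinds:

* those of $G-P$, of weight $a'|\alpha|+a(d-|\alpha|)>a'd=j$, since $|\alpha|<d$;
* powers $t^\kappa$ with $\kappa>j$;
* those of $f$ containing some $x_i$, of weight at least $a'+r>a'+a'(d-1)=j$.

Lemma 4.1 applies again. It gives the order $a'(d-1)+1<r$, and hence also the order $r$. □

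Example 1.1 is the case $n=1$, $l=2$, $d=3$.

We now place Novikov's homology spheres inside polynomials of this kind. Their realization by algebraic hypersurfaces, for the purpose of proving undecidability, appears in the work of Nabutovsky [22]. Here the polynomials must also respect the fractional weight.

**Theorem 4.1** *Fix integers $N\ge7$ and $l\ge2$, and let $I$ be the nonrecursive set of Lemma 2.4. There is a computable sequence of polynomials $G_i\in\mathbb Q[z_1,\dots,z_N]$ and integers $r_i\ge\deg G_i$, where $G_i(0)=0$ and $0$ is an isolated critical point of $G_i$, with the following properties:*

(i) *For every $i$ and every $f\in\mathcal E_{r_i}^{r_i+l}$, the function $G_i+f$ is pseudo metrically subregular of order $r_i$.*

(ii) *If $i\in I$, then $G_i+f$ is topologically linear for every $f\in\mathcal E_{r_i}^{r_i+l}$.*

(iii) *If $i\notin I$ and $\widetilde G_i=G_i+z_N^{r_i+l-1}$, then the germs $\{G_i=0\}$ and $\{\widetilde G_i=0\}$ are not homeomorphic. Neither are the germs $\{G_i\le0\}$ and $\{\widetilde G_i\le0\}$.*

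*Proof* Put $n=N-1$ and $a=l+\frac12$, and let
$$\Delta(x,t)=\|x\|^4+t^{4l+2},\qquad\mathbb S=\{\Delta=1\}.$$
The hypersurface $\mathbb S$ is diffeomorphic to $S^n$. It meets each nonzero orbit $\{(\lambda^ax,\lambda t):\lambda>0\}$ exactly once.

Call $h\in\mathbb Q[x]$ *admissible for $i$* if all its monomials have degree congruent to $1$ modulo $4$ and the following conditions hold.

(H1) Zero is a regular value of the function $(x,t)\mapsto h(x)$ on $\mathbb S$.

(H2) For each $\lambda\in[0,1]$, zero is a regular value of the restriction of $(1-\lambda)h+\lambda x_1$ to $S^{n-1}$.

(H3) The set $Z=\{(x,t)\in\mathbb S:h(x)=0\}$ has the integral homology of $S^{n-1}$, and $\pi_1(Z)\cong\Gamma_i*\Gamma_i*\Gamma_i*\Gamma_i$.

**Step 1: admissible polynomials exist.** Let $M\subset\mathbb R^n$ be a homology sphere with group $\Gamma_i$, as in Lemma 2.4(iii). Place a small copy of $M$ in the part $\{x_1>0\}$ of the ball $U=B((0,\frac12,0,\dots,0),\frac14)$. Join it to the hyperplane $\{x_1=0\}$ by a thin tube inside $U$.

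The resulting hypersurface separates $\mathbb R^n$. So it is the regular zero set of a smooth function that equals $x_1$ outside a compact subset of $U$. Make the reflected modification in $-U$. This gives an odd smooth function $\tilde h$.

The part of $\tilde h^{-1}(0)$ in the closed unit ball is the connected sum of a disc and two copies of $M$. The zero set of $\tilde h$ on $\mathbb S$ is its double, which is a connected sum of four copies of $M$ with suitable orientations. Since $\tilde h=x_1$ near $S^{n-1}$, the function $\tilde h$ satisfies (H1)–(H3). These conditions persist under $C^1$-small changes on the closed unit ball.

The map $x\mapsto x_2^3x$ is even, and it is a diffeomorphism of $\{x_2>0\}$ onto itself. Therefore
$$\tilde h(x)=x_1+x_2\,g(x_2^3x)$$
for a smooth function $g$ with compact support in that half-space. Approximate $g$ in $C^1$ on the closed unit ball by a rational polynomial. The resulting $h$ has only degrees congruent to $1$ modulo $4$, and it is admissible.

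**Step 2: one of them can be computed.** Conditions (H1) and (H2) are decidable by quantifier elimination. An effective triangulation of $Z$ gives its homology and a finite presentation of $\pi_1(Z)$. If two finite presentations define isomorphic groups, an enumeration of Tietze transformations eventually confirms this.

Run these tests in parallel over all candidates $h$. By Step 1 the search stops, and it returns an admissible polynomial.

**Step 3: definition of $G_i$.** Write $h=\sum_{k=0}^bh_k$, where $b\ge1$ and $h_k$ is a form of degree $4k+1$. Put $d=4b+1$ and
$$G=G_i=\sum_{k=0}^bh_k(x)\,\Delta(x,t)^{b-k},\qquad r=r_i=a(d-1)+1=(4l+2)b+1.$$
Then $\deg G\le r$, the polynomial $G$ is of type $(a,ad)$, and $G=h$ on $\mathbb S$.

Suppose $G=0$ and $\nabla_xG=0$ at a nonzero point. Then $\partial_tG=0$ there as well: by Euler's identity if $t\ne0$, and because $G$ is even in $t$ if $t=0$. By homogeneity this contradicts (H1). So $|G|+\|\nabla_xG\|>0$ away from the origin, and the critical point $0$ is isolated. Lemma 4.2 applies and proves (i).

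**Step 4: the germs in Lemma 4.2(ii) are topologically linear.** The form $P=G(\cdot,0)$ equals $h$ on $S^{n-1}$. By (H2) and isotopy extension, a diffeomorphism $\vartheta$ of $S^{n-1}$ carries $\{P\ge0\}$ onto the hemisphere $\{x_1\ge0\}$.

On the sphere, $P$ and the first component $\vartheta_1$ have the same signs and the same regular zero set. Hence $P=u\vartheta_1$ there, with $u$ positive and continuous. The formula
$$\Psi(\lambda\omega)=\lambda^du(\omega)\vartheta(\omega)\qquad(\lambda\ge0,\ \omega\in S^{n-1})$$
defines a homeomorphism of $\mathbb R^n$ with first component $P$. Consequently $P(x)+ct^j$ is the first component of the homeomorphism
$$(x,t)\mapsto\big(\Psi(x)+(ct^j,0,\dots,0),\ t\big).$$

**Step 5: the case $i\in I$.** Now $Z$ is a simply connected homology sphere. It divides $\mathbb S$ into the two compact manifolds $\{G\ge0\}$ and $\{G\le0\}$. They are simply connected by van Kampen's theorem and acyclic by Alexander duality, hence contractible. By Lemma 2.4(ii) they are discs.

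By the disc theorem [23], a diffeomorphism $\vartheta:\mathbb S\to S^n$ carries $\{G\ge0\}$ onto the hemisphere where the first coordinate is nonnegative. As in Step 4, $G=u\vartheta_1$ on $\mathbb S$ with $u>0$. Then $G$ is the first component of the homeomorphism
$$(\lambda^ax,\lambda t)\mapsto\lambda^{ad}u(x,t)\vartheta(x,t)\qquad(\lambda\ge0,\ (x,t)\in\mathbb S).$$
So $G$ is topologically linear. Together with Lemma 4.2 and Step 4, this proves (ii).

**Step 6: the case $i\notin I$.** By Lemma 4.2(ii) and Step 4, $\widetilde G_i$ is topologically linear. Its zero set is therefore homeomorphic to $(\mathbb R^n,0)$ as a germ.

The zero set of $G$ is the open cone over $Z$. The inclusion of a small punctured conical neighbourhood of the vertex into the punctured cone is a homotopy equivalence. If the two germs were homeomorphic, this inclusion would factor through a punctured $n$-ball, which is simply connected. Then $\pi_1(Z)$ would be trivial, contrary to (H3).

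Away from the origin, the two sublevel sets are manifolds whose boundaries are the zero sets. A homeomorphism between the sublevel germs would restrict to one between the zero sets. This proves (iii). □

**Corollary 4.1** *Fix $N\ge7$.*

(i) *For each $r$, let $\mathcal C_r$ be any class with $\mathcal P_r\subset\mathcal C_r\subset\mathcal E_r^{r+2}$. No algorithm decides, given $r$ and $G\in\mathbb Q[z_1,\dots,z_N]$ of degree at most $r$ with $G(0)=0$, whether $G$ is V-sufficient in $\mathcal C_r$. The same holds for $C^0$-sufficiency, and for the property that all feasible set germs $\{G+f\le0\}$, $f\in\mathcal C_r$, are homeomorphic. This remains true if it is known that every such $G+f$ is pseudo metrically subregular of order $r$.*

(ii) *For $G\in\mathbb Q[z_1,\dots,z_N]$ vanishing at $0$ and having an isolated critical point there, let $s(G)$ be the least $s$ such that $G+f$ is equivalent to $G$ for all $f\in\mathcal E_s^\infty$. No algorithm computes $s(G)$ to within a fixed additive error.*

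*Proof* (i) Take $l=2$ in Theorem 4.1. Each of the three properties holds for $(G_i,r_i)$ exactly when $i\in I$.

(ii) The number $s(G)$ is finite by the Łojasiewicz inequality and the Kuiper–Kuo theorem. Theorem 4.1 gives $s(G_i)\le r_i$ for $i\in I$, and $s(G_i)\ge r_i+l-1$ for $i\notin I$. If $l-1$ exceeds twice the permitted error, an approximation algorithm would decide $I$. □

## 5 Concluding remarks

For a polynomial equation of degree at most $r$, the single inequality (1.3) with $p=r$ governs both the stability theorem of [26] and the topological stability of the solution set under $C^r$ perturbations. Under $C^\infty$ perturbations the two problems separate. The persistence of an error bound of some order still has a finite, decidable description, while the persistence of the topological type has no effective criterion in seven or more variables.

Theorems 3.1–3.3 need finite dimensions and a semialgebraic graph. They find a valid order, but they do not decide stability of a prescribed order. In particular, Theorem 3.2 answers a smooth counterpart of the question in [26], which was posed for $C^{1,p}$ perturbations and a fixed order. Corollary 4.1 lets the degree vary and does not cover fewer than seven variables. We do not know the least number of variables in which sufficiency becomes undecidable.
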